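# The Volume of Large Errors in Weakly Separable Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is *weakly separable* if $a(x,z)=m\{x,g(z)\}$, with $g$ scalar and $m$ nondecreasing in $g$. Pinkse (1999) showed that at suitably regular points such a function can be estimated as if it had $\max(d_z,d_x+1)$ arguments instead of $d=d_x+d_z$. Smoothness of $a$ does not make every point regular. On how large a set must an estimator miss by more than $t$?

I answer this question, up to constants and logarithmic factors, for functions on the unit cube with $d_z\ge2$ and known Hölder smoothness $r\ge1$. Errors are sub-Gaussian. The regressor density is bounded and bounded away from zero, and it must be known unless $2r>\min(d_x,d_z-1)$. The results are (i) the minimax volume of the set in question, one of whose two terms is isoperimetric, (ii) the minimax exponent in every $L_p$ norm, including the value of $p$ beyond which the dimension reduction starts to erode, and (iii) a single polynomial time estimator that attains all of these bounds.

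## 1 Introduction

A regression function with $d$ arguments and $r$ derivatives can in general be estimated no faster than $n^{-r/(2r+d)}$ (Stone, 1982). Pinkse (1999) used weak separability to replace $d$ with
$$D=\max(d_z,d_x+1).$$
His limit theorems concern a fixed function and a fixed point near which $g$ is increasing in one of its arguments. A smooth weakly separable function can, however, have peaks and plateaus in $z$, and $z$ may matter for only a small set of values of $x$. It is then unclear on how much of the regressor space the dimension reduction is available.

In this paper I measure this by the *error volume*
$$V(\hat a,t)=\operatorname{vol}\{(x,z):|\hat a(x,z)-a(x,z)|>t\}.$$
Under the assumptions of section 4, its minimax order is
$$\Psi(n,t)=I\big(nt^{2+d/r}\le1\big)\min\left\{1,\ \frac1{nt^{2+d_z/r}}+\left(\frac1{nt^{2+(d_x+1)/r}}\right)^{d_z/(d_z-1)}\right\},\tag{1}$$
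up to constants and a power of $\log n$ in the sample size. The first term is the cost of not knowing $g$ and the second is the cost of not knowing $m$. The power $d_z/(d_z-1)$ comes from the isoperimetric inequality. The function $m(\cdot,y)$ is learnt from observations near the level set $\{g=y\}$, and a level set can be small only if little volume lies on one side of it.

Formula (1) determines the minimax exponent in every $L_p$ norm. The $D$-dimensional rate holds up to a critical value $p^*>2$, after which the gain shrinks, and it is gone at $p=\infty$.

Several authors have obtained optimal or nearly optimal $L_2$ rates for compositions of smooth functions, among them Horowitz and Mammen (2007), Schmidt-Hieber (2020) and Kohler and Langer (2021). These rates are proved for global or nearly global minimizers of nonconvex criteria. Efficient algorithms exist for special indices, such as the projection onto a curve in Wu and Maggioni (2024). The work closest to my question is Juditsky, Lepski and Tsybakov (2009). They studied a smooth link applied to a smooth multivariate function in the supremum norm, and observed that $L_2$ and uniform rates for compositions can differ by a power of $n$. I know of no published counterpart of (1), nor of a polynomial time estimator that nearly attains the $D$-dimensional $L_2$ rate uniformly over the class considered here.

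My estimator starts from Pinkse's index, which is obtained by *marginal integration* (Linton and Nielsen, 1995). His Theorem 9 shows that the weight function should favor values of $x$ at which $a$ responds strongly to $z$. I find such values by repeated halving, without estimating derivatives.

Three other ideas are borrowed. The first comes from work on noisy matrices with an unknown ordering (Flammarion, Mao and Rigollet, 2019). There, Liu and Moitra (2020) and Pilliat, Carpentier and Verzelen (2024) refine a ranking by concentrating on the coordinates in which similarly ranked items differ, and combine this with spectral methods. Their results are for squared error and involve no geometry. The second idea is to downweight rows until a spectral norm is small, as in Diakonikolas et al. (2019). The third is the pointwise comparison of bandwidths, as in Lepski, Mammen and Spokoiny (1997).

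Section 2 records the properties of weak separability that I use. Section 3 describes the estimator and section 4 contains the main results. Section 5 deals with input parameters and computation, and section 6 concludes. Proofs are collected in the appendix.

## 2 Weak Separability

The data are i.i.d. observations of $U_i=(X_i,Z_i)\in[0,1]^{d_x}\times[0,1]^{d_z}$ and $Y_i=a(U_i)+\varepsilon_i$, $i=1,\dots,n$. Throughout, $d_x\ge1$ and $d_z\ge2$.

**Definition 1** *The function $a$ is weakly separable if $a(x,z)=m\{x,g(z)\}$ for real valued functions $g$ and $m$, where $m(x,\cdot)$ is nondecreasing for every $x$.*

Neither $m$ nor $g$ need be smooth, and I do not try to identify them. Call $a(\cdot,z)$ the *section* at $z$. Definition 1 implies that sections do not cross: of any two, one is at least as large as the other at every $x$.

For a finite set $S$ of values of $x$, let $\langle h\rangle_S$ be the average of a function $h$ over $S$, and put $g_S(z)=\langle a(\cdot,z)\rangle_S$. This is a marginal integration index with its weight on $S$. Since sections do not cross,
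$$g_S(z)<g_S(z')\quad\Longrightarrow\quad a(x,z)\le a(x,z')\ \text{ for all }x,\tag{2}$$
$$\langle|a(\cdot,z)-a(\cdot,z')|\rangle_S=|g_S(z)-g_S(z')|.\tag{3}$$
The conclusion of (2) also holds for $x$ outside $S$. By (3), sections with nearly the same index are close on most of $S$. They can be far apart on the rest, which is why I move the weight there and start again.

## 3 Estimation Method

I construct one estimate for each of several resolutions and then combine them. The numbers $r$ and $L$ are those of Assumptions A and B below, and $\bar r=\lceil r\rceil$. The constants $C_1,C_2$ are discussed in section 5.

### 3.1 Pilot Estimators

Let $n_1=n/\log^3n$ and $n_2=n/\log^5n$. Let $N_0$ be the largest multiple of $\bar r$ with $N_0^{2r+d}\le n_1$, and put $N_j=2^jN_0$. The resolutions used are $N_0,\dots,N_{j^*}$, where $j^*$ is the largest $j$ with $N_j^{2r+D}\le n_2$. For one such resolution $N$, set
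$$\delta=C_1N^{-r},\qquad \nu=\lceil N^{2r+d}/n_1\rceil,\qquad \mu=\big\lceil(2d_z\nu)^{d_z/(d_z-1)}\big\rceil,\qquad \tau=\delta\sqrt{\nu(N^{d_x}+N^{d_z})}.$$

Partition the unit cubes of $x$, of $z$ and of $(x,z)$ into *cells* of side $1/N$. The accuracy sought is of order $\delta$, and $\nu$ is the number of cells over which one must average to achieve it.

The centers of the $x$-cells are the *rows* $\mathcal R$ and the centers of the $z$-cells are the *columns* $\mathcal C$. An *entry* is a point of $\mathcal R\times\mathcal C$. Join columns at distance $1/N$ by an *edge*, and cut each edge into $\lceil N^{r-1}\rceil$ equal parts. Let $\mathcal C^*\supset\mathcal C$ be the set of endpoints of these parts.

Let $J=\lfloor\log_2n\rfloor+1$ and form $6J$ disjoint subsamples of size $n_0=\lfloor n/(6J)\rfloor$. Let $\varphi$ be a vector of polynomials, the first equal to one, that form an orthonormal basis in $L_2([0,1]^d)$ for the polynomials of degree less than $\bar r$. For a cell $Q$, let $\varphi_Q$ be $\varphi$ with its argument rescaled to $Q$, and zero outside $Q$. Each subsample gives a *pilot*, defined for $u\in Q$ by
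$$\tilde a(u)=\frac{N^d}{n_0}\sum_i\varphi_Q(u)'\varphi_Q(U_i)\frac{Y_i}{f(U_i)}$$
if the regressor density $f$ is known. Otherwise the pilot is the least squares fit of $Y_i$ on $\varphi_Q(U_i)$ within each cell, taken to be zero if the fit is not unique.

### 3.2 Level Averages

The estimator proceeds in *rounds*. A round starts with a set $S\subset\mathcal R$ of at least $\nu$ rows and two pilots $\tilde a_1,\tilde a_2$ not yet used at this resolution. The first pilot estimates the index:
$$\hat g(z)=\langle\tilde a_1(\cdot,z)\rangle_S,\qquad z\in\mathcal C^*.$$
Let $q^-$ and $q^+$ be the $\mu$-th smallest and $\mu$-th largest values of $\hat g$ on $\mathcal C$. Given $y\in[q^-,q^+]$, choose by a fixed rule points $z_1,\dots,z_\nu\in\mathcal C^*$, in different cells, with $|\hat g(z_k)-y|\le2\delta$. The *level average* at $y$ is
$$\hat b_y(x)=\frac1\nu\sum_{k=1}^\nu\tilde a_2(x,z_k),\qquad x\in\mathcal R.\tag{4}$$

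By (2), level averages a little above and a little below $\hat g(z)$ enclose the section at $z$. This device fails when there is no room above or below, as happens on a plateau at the top. The first two steps deal with that case.

### 3.3 Three Steps

At resolution $N_0$, estimate each entry by the value of one pilot. At the other resolutions, proceed as follows.

**Step 1.** Start with $S=\mathcal R$ and $G=\mathcal C$. While $|S|\ge\nu$ and $G$ is nonempty, carry out a round consisting of three operations.

(a) Remove from $G$ the columns with $\hat g(z)\notin[q^-,q^+]$. These columns are *discarded*.

(b) Remove from $G$ the remaining columns with $\hat g(z)\le q^+-10\delta$. Give each the *ceiling* $\hat b_{q^+-5\delta}$.

(c) If $G$ is still nonempty, let $B$ be the $S\times G$ matrix with elements $\tilde a_2(x,z)-\hat b_{q^+}(x)$. Minimize the spectral norm
$$\|\operatorname{diag}(w)B-M\|\quad\text{over}\quad w\in[0,1]^S,\ \ \langle w\rangle_S\ge\tfrac34,\ \ M\in[-60\delta,60\delta]^{S\times G},\tag{5}$$
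to within $\tau$. For each $x\in S$ with $w_x\ge1/2$, record $\hat b_{q^+}(x)$ as the estimate of $a(x,z)$ for all $z\in G$, and remove $x$ from $S$.

**Step 2.** Apply Step 1 to $-Y_i$ with new pilots, and reverse the signs of the output. The ceilings become *floors*.

A column that is still in $G$ at the end of Step 1 keeps the estimates recorded there. Failing that, the same rule applies to Step 2. Any other column has either been discarded or has both a ceiling and a floor.

**Step 3.** For each column $z$ with a ceiling and a floor, erase its recorded estimates and start with $S=\mathcal R$. While $|S|\ge\nu$, carry out the following round.

(a) Let $y^\pm=\hat g(z)\pm5\delta$. Let $\hat b^+=\hat b_{y^+}$ if $y^+\in[q^-,q^+]$, and let $\hat b^+$ be the ceiling otherwise. Define $\hat b^-$ in the same way from $y^-$ and the floor.

(b) For each $x\in S$ with $\hat b^+(x)-\hat b^-(x)\le38\delta$, estimate $a(x,z)$ by $\hat b^+(x)$ and remove $x$ from $S$.

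In Step 3 each column has its own $S$, but all columns use the same two pilots in their $k$-th round. Every loop is stopped after at most $J$ rounds. Entries without an estimate are set to zero. If the points needed in (4) do not exist, or an element of $B$ exceeds $n^2$ in absolute value, all entries at that resolution are set to zero.

### 3.4 Combining Resolutions

At resolution $N_j$, group the cells into cubic blocks of $\bar r^d$ cells. On each block, let $\hat a_j$ be the polynomial of degree less than $\bar r$ in each variable that interpolates the estimated entries.

Put $\Delta_j=C_2N_j^{-r}$ and $\check a_0=\hat a_0$. For $j\ge1$, let $\check a_j(u)$ be the number closest to $\hat a_j(u)$ in the interval $\check a_{j-1}(u)\pm2\Delta_{j-1}$. The final estimator $\hat a$ is $\check a_{j^*}$, truncated to $[-L,L]$.

## 4 Main Results

Three assumptions are needed. In them, $r\ge1$ and $L\ge1$ are known numbers.

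**Assumption A** *The regressors have a density $f$ on $[0,1]^d$ with $1/L\le f\le L$. The errors satisfy $E(e^{s\varepsilon_1}|U_1)\le e^{L^2s^2/2}$ for all real $s$.*

**Assumption B** *The function $a$ is weakly separable. Its partial derivatives of orders $0,\dots,\bar r-1$ are bounded by $L$, and those of order $\bar r-1$ are Hölder continuous with exponent $r-\bar r+1$ and constant $L$.*

**Assumption C** *Either $f$ is known or $2r>\min(d_x,d_z-1)$.*

Assumption A allows heteroskedasticity and requires no smoothness of $f$. Assumption B places no lower bound on any derivative. Assumption C ensures that, when $f$ is unknown, the cells contain enough observations for least squares. It holds automatically if $d_x=1$ or $d_z=2$.

Below, $c$ and $C$ are positive constants that depend only on $r,d_x,d_z,L$ and, in Theorem 3, on $p$.

### 4.1 The Error Volume

**Theorem 1** *Under Assumptions A–C, for $n\ge C$ and with probability at least $1-1/n$,*
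$$V(\hat a,Ct)\le C\,\Psi(n/\log^5n,\ t)\qquad\text{for all }t>0.$$

The next theorem shows that only the logarithm can be improved.

**Theorem 2** *Let $f$ be any known density satisfying Assumption A, and let the errors be standard normal and independent of the regressors. For every $n\ge2$, every $t>0$ and every estimator $a^*$, there is a function $a$ satisfying Assumption B for which*
$$P\{V(a^*,ct)\ge c\,\Psi(n,t)\}\ge c.$$

The two terms of (1) come from different functions. For the first, $z$ matters only on a small set of values of $x$, so few observations are informative about $g$. For the second, $g$ has a conical minimum. The level sets around it are small spheres, so few observations are informative about the corresponding sections. These functions vary with $n$ and $t$, so Theorem 2 does not conflict with limit theorems for a fixed function.

Theorem 1 cannot be deduced from an $L_2$ rate. Chebyshev's inequality would make the error volume decay like $t^{-2}$, and both terms of (1) decay faster.

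### 4.2 Convergence Rates

For $1\le p\le\infty$, define
$$\gamma_p=\min\left\{\frac r{2r+D},\ \frac{r+\min(d_x,d_z)/p}{2r+d}\right\}.$$

**Theorem 3** *Let $1\le p\le\infty$. (i) Under Assumptions A–C and for $n\ge C$, $E\|\hat a-a\|_p\le Cn^{-\gamma_p}\log^4n$. (ii) In the setting of Theorem 2, every estimator $a^*$ has $E\|a^*-a\|_p\ge cn^{-\gamma_p}$ for some $a$ satisfying Assumption B.*

The estimator does not depend on $p$. The exponent $\gamma_p$ equals Pinkse's exponent $r/(2r+D)$ if and only if $p\le p^*$, where
$$p^*=\begin{cases}2+D/r,&d_z>d_x,\\[4pt] (2+D/r)\,\dfrac{d_z}{d_z-1},&d_z\le d_x.\end{cases}$$

Hence $d$ and $D$ do not by themselves determine the difficulty of the problem. With $r=2$, the specifications $m\{x_1,g(z_1,z_2,z_3)\}$ and $m\{x_1,x_2,g(z_1,z_2)\}$ both reduce four dimensions to three. The first retains the three-dimensional rate up to $p=3.5$ and the second up to $p=7$.

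## 5 Input Parameters and Computation

The practitioner supplies $r$ and $L$. The constants $C_1$ and $C_2$ are fixed at sufficiently large values that depend only on $r$, $d$ and $L$. The first must exceed $L$ and cover the bias of the pilots (Lemma 1). The second must cover the interpolation error (proof of Theorem 1). No weight function has to be chosen.

Apart from (5), the estimator involves only local polynomial fits, averaging and sorting. Problem (5) is convex.

**Theorem 4** *The estimator $\hat a$ can be evaluated at any point in a number of arithmetic operations that is polynomial in $n$. The degree of the polynomial does not depend on $r$, $d_x$ or $d_z$.*

The numerical thresholds in section 3 were chosen to keep the proofs short. I make no claim about performance in small samples.

## 6 Conclusions

Under Assumptions A–C, I have determined up to logarithmic factors the volume of the set on which an estimator of a weakly separable function must make an error of a given size. The full dimension reduction is available in $L_p$ exactly for $p\le p^*$, and it can be had in polynomial time with no nondegeneracy condition on $m$ or $g$.

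I have not determined the exact logarithmic factors. Nor have I treated unknown $r$, smoothness $r<1$, an unknown density with $2r\le\min(d_x,d_z-1)$, or nested weak separability.

## 7 References

- Bollobás, B. and I. Leader (1991), "Edge-isoperimetric inequalities in the grid," Combinatorica 11, 299–314.
- Diakonikolas, I., G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart (2019), "Robust estimators in high-dimensions without the computational intractability," SIAM Journal on Computing 48, 742–864.
- Flammarion, N., C. Mao and P. Rigollet (2019), "Optimal rates of statistical seriation," Bernoulli 25, 623–653.
- Grötschel, M., L. Lovász and A. Schrijver (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer (Berlin).
- Horowitz, J.L. and E. Mammen (2007), "Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions," Annals of Statistics 35, 2589–2619.
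- Juditsky, A.B., O.V. Lepski and A.B. Tsybakov (2009), "Nonparametric estimation of composite functions," Annals of Statistics 37, 1360–1404.
- Kohler, M. and S. Langer (2021), "On the rate of convergence of fully connected deep neural network regression estimates," Annals of Statistics 49, 2231–2249.
- Lepski, O.V., E. Mammen and V.G. Spokoiny (1997), "Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors," Annals of Statistics 25, 929–947.
- Linton, O.B. and J.P. Nielsen (1995), "A kernel method of estimating structured nonparametric regression based on marginal integration," Biometrika 82, 93–100.
- Liu, A. and A. Moitra (2020), "Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation," Proceedings of the 33rd Conference on Learning Theory.
- Pilliat, E., A. Carpentier and N. Verzelen (2024), "Optimal rates for ranking a permuted isotonic matrix in polynomial time," Proceedings of the ACM–SIAM Symposium on Discrete Algorithms.
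- Pinkse, J. (1999), "Feasible multivariate nonparametric regression estimation using weak separability," University of British Columbia working paper.
- Schmidt-Hieber, J. (2020), "Nonparametric regression using deep neural networks with ReLU activation function," Annals of Statistics 48, 1875–1897.
- Stone, C.J. (1982), "Optimal global rates of convergence for nonparametric regression," Annals of Statistics 10, 1040–1053.
- Tropp, J.A. (2012), "User-friendly tail bounds for sums of random matrices," Foundations of Computational Mathematics 12, 389–434.
- Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer (New York).
- Wu, Y. and M. Maggioni (2024), "Conditional regression for the nonlinear single-variable model," arXiv:2411.09686.

## A Proofs

Through the proof of Theorem 1, Assumptions A–C hold and $n$ is large. Call an event *very likely* if its complement has probability at most $e^{-c\log^2n}$. An intersection of polynomially many such events is very likely.

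Note that $d-D=\min(d_x,d_z-1)$. At resolution $N_0$, $\nu=1$. At the other resolutions $N^{2r+d}>n_1$, and hence
$$\nu\le2N^{2r+d}/n_1\le2N^{d-D}/\log^2n.\tag{6}$$
It follows that at every resolution $\nu\le N^{d_x}\le n$ and $2\mu\le N^{d_z}\le n$. Moreover, $|\mathcal C^*|\le Cn$ and $N\ge\log n$.

**Lemma 1** *If $C_1$ is large enough, each pilot can be written as $\tilde a=\bar a+\xi$ so that each of the following is very likely: (i) $\sup|\bar a-a|\le\delta/2$; (ii) the $\mathcal R\times\mathcal C$ matrix of values of $\xi$ has spectral norm at most $\tau$; (iii) for a given set of $s\ge\nu$ points in different cells, the average of $\xi$ over these points is at most $\delta/2$ in absolute value.*

Proof: I use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $T_i$ be independent, centered $k_1\times k_2$ matrices with $\|T_i\|\le H$, and let $\|\sum ET_iT_i'\|$ and $\|\sum ET_i'T_i\|$ be at most $\Sigma$. Then
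$$P\Big(\Big\|\sum T_i\Big\|\ge\eta\Big)\le(k_1+k_2)\exp\left(-\frac{\eta^2/2}{\Sigma+H\eta/3}\right).\tag{7}$$
Put $\sigma^2=N^d/n_0$. By the definition of $\nu$,
$$\sigma^2\le C\nu N^{-2r}/\log^2n.\tag{8}$$

Both kinds of pilot have the form $\tilde a(u)=\sum_iW_i(u)Y_i$, where $W_i$ vanishes outside the cell containing $U_i$. If $f$ is known, then $|W_i|\le C\sigma^2$ and the expected number of observations in a cell is at most $L/\sigma^2$. Let $\bar a=E\tilde a$, which is the cellwise $L_2$ projection of $a$ on the polynomials of degree less than $\bar r$.

If $f$ is unknown, then $d<2r+D$ by Assumption C, so $\sigma^2\le n^{-c}$. The matrix $\Gamma_Q=\sigma^2\sum_i\varphi_Q(U_i)\varphi_Q(U_i)'$ has an expectation with eigenvalues in $[1/L,L]$. By (7) with $H,\Sigma\le C\sigma^2$, it is very likely that all $\Gamma_Q$ have eigenvalues in $[1/(2L),2L]$. Condition on regressors for which this holds. Then $|W_i|\le C\sigma^2$, and the first diagonal element of $\Gamma_Q$ shows that each cell contains at most $2L/\sigma^2$ observations. Let $\bar a$ be the conditional expectation of $\tilde a$.

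In both cases the map $a\mapsto\bar a$ acts cell by cell, is linear, reproduces polynomials of degree less than $\bar r$, and has norm at most $C$ in the supremum norm. Taylor's theorem gives (i).

For (ii) and (iii), replace $Y_i$ with $Y_iI(|Y_i|\le\log n)$. Very likely this changes no observation. It changes the expectations by at most $e^{-c\log^2n}$, which is negligible.

For (iii), apply (7) to scalars with $H=C\sigma^2\log n/s$, $\Sigma=C\sigma^2/s$ and $\eta=N^{-r}/4$.

For (ii), each observation contributes, before centering, a matrix with at most one nonzero element. The two second moment matrices are therefore diagonal, and one can take $H=C\sigma^2\log n$, $\Sigma=C\sigma^2(N^{d_x}+N^{d_z})$ and $\eta=\tau/2$.

In both applications (8) gives $\eta^2/\Sigma\ge c\log^2n$ and $\eta/H\ge cN^r\log n\ge c\log^2n$, where for (ii) I have used $\nu\le N^{d_x}$. □

Let $b_y$ denote (4) with $a$ in place of $\tilde a_2$. I call it the *true version* of $\hat b_y$.

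**Lemma 2** *There is a very likely event $\mathcal A$ on which the following hold. All pilots satisfy (i) and (ii) of Lemma 1. In every round, $|\hat g-g_S|\le\delta$ on $\mathcal C^*$. Every level average that is computed is within $\delta$ of its true version on $\mathcal R$. At resolution $N_0$, every entry is estimated to within $\delta$.*

Proof: Each of the quantities concerned is an average of one pilot over at least $\nu$ points in different cells. At a given resolution, the points are determined by earlier pilots, which are independent of the one being averaged. There are polynomially many such averages. Apply Lemma 1 conditionally on the earlier pilots. □

In Lemmas 3–5, fix a resolution $N>N_0$ and suppose that $\mathcal A$ occurs. Among the sections at the columns, let $a^-$ be the $\mu$-th smallest and $a^+$ the $\mu$-th largest.

**Lemma 3** *In every round, $|q^\pm-\langle a^\pm\rangle_S|\le\delta$. Further, for every $y\in[q^-,q^+]$ and every column $z$:*

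*(i) the points $z_1,\dots,z_\nu$ in (4) exist, and $|g_S(z_k)-y|\le3\delta$;*

*(ii) $a(\cdot,z)\le b_y$ if $\hat g(z)\le y-5\delta$, and $a(\cdot,z)\ge b_y$ if $\hat g(z)\ge y+5\delta$;*

*(iii) $b_y\le a^+$ if $y\le q^+-5\delta$.*

Proof: The $\mu$-th smallest and $\mu$-th largest values of $g_S$ on $\mathcal C$ are $\langle a^-\rangle_S$ and $\langle a^+\rangle_S$. The first claim thus follows from $|\hat g-g_S|\le\delta$.

Sort the columns by $\hat g$. Since $y\in[q^-,q^+]$ and $2\mu\le|\mathcal C|$, they can be split into two sets of at least $\mu$ columns each, with $\hat g\le y$ on one and $\hat g\ge y$ on the other. Let $A$ be the smaller set. By the edge-isoperimetric inequality of Bollobás and Leader (1991), a set $A$ containing at most half of the grid $\{1,\dots,N\}^{d_z}$ is joined to its complement by at least
$$\min_{1\le k\le d_z}k\,|A|^{1-1/k}N^{d_z/k-1}$$
edges. Because $|A|\le N^{d_z}$, this number is at least $|A|^{1-1/d_z}\ge2d_z\nu$.

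Between consecutive points of $\mathcal C^*$ on an edge, $g_S$ changes by at most $LN^{-r}\le\delta$, so $\hat g$ changes by at most $3\delta$. Each edge leaving $A$ therefore contains a point of $\mathcal C^*$ with $|\hat g-y|\le2\delta$. A cell meets at most $2d_z$ edges, so these points occupy at least $\nu$ cells. This proves (i).

If $\hat g(z)\le y-5\delta$, then $g_S(z)\le y-4\delta<g_S(z_k)$ for all $k$. Apply (2) and average over $k$. The other half of (ii) is symmetric. For (iii), use $g_S(z_k)\le q^+-2\delta<\langle a^+\rangle_S$ in the same way. □

Call an entry *wrong* if it has no estimate or if its estimate misses by more than $130\delta$.

**Lemma 4** *In Step 1: (i) each round discards at most $2\mu$ columns, and each execution of (c) removes at least half of $S$; (ii) if $z$ receives a ceiling, its true version lies between $a(\cdot,z)$ and $a^+$; (iii) each round records at most $2(1+\log n)\tau^2/\delta^2$ wrong estimates. The same holds in Step 2, with the true version of the floor lying between $a^-$ and $a(\cdot,z)$.*

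Proof: The bound on discarded columns follows from the definition of $q^\pm$. The number of rows with $w_x<1/2$ is at most $2\sum_x(1-w_x)\le|S|/2$. This proves (i).

If $z$ receives a ceiling, then $q^-\le\hat g(z)\le q^+-10\delta$. Thus $y=q^+-5\delta$ lies in $[q^-,q^+]$, and (ii) follows from Lemma 3.

Now (iii). Write $\hat b=\hat b_{q^+}$, and let $\bar B$ be the $S\times G$ matrix with elements $\bar a_2(x,z)-\hat b(x)$. Then $\|B-\bar B\|\le\tau$. In particular the elements of $B$ are at most $2L+2\delta+\tau\le n^2$ in absolute value, so the procedure is not aborted.

I first bound the minimum in (5). At the columns in $G$ and at the points defining $\hat b$, the index $g_S$ lies in $[q^+-11\delta,q^++3\delta]$. Let $\omega\ge0$ be the difference between the largest and the smallest of the sections at all these points. By (3), $\langle\omega\rangle_S\le14\delta$. Hence $\omega\le56\delta$ on at least three quarters of $S$, and on those rows the elements of $\bar B$ are at most $58\delta$ in absolute value.

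Let $w^0$ be the indicator of those rows. The pair $w^0$, $\operatorname{diag}(w^0)\bar B$ is feasible in (5) and has objective value at most $\tau$. The computed pair $w,M$ thus has objective value at most $2\tau$, and so
$$\|\operatorname{diag}(w)\bar B-M\|\le3\tau.\tag{9}$$

List the columns in $G$ in decreasing order of their sections. For the $k$-th column $z$, let $I_k$ be the set of $x\in S$ with $w_x\ge1/2$ and $a(x,z)-\hat b(x)>130\delta$. Since sections do not cross, $I_1\supset I_2\supset\cdots$. On the rows $I_k$ and the first $k$ columns, every element of the matrix in (9) therefore exceeds $129\delta/2-60\delta>3\delta$. It follows that $3\delta\sqrt{k|I_k|}\le3\tau$, and
$$\sum_k|I_k|\le\frac{\tau^2}{\delta^2}\sum_{k\le n}\frac1k\le(1+\log n)\frac{\tau^2}{\delta^2}.$$
Errors of the opposite sign are counted by listing the columns in increasing order.

The sections of $-a$ do not cross either, so the argument applies to Step 2. □

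**Lemma 5** *A column treated in Step 3 ends with fewer than $\nu$ wrong entries.*

Proof: By Lemma 4, $a^-\le a(\cdot,z)\le a^+$. In every round, Lemma 3 then gives $\hat g(z)\ge q^--2\delta$, so $y^+\ge q^-$. Let $b^\pm$ be the true versions of $\hat b^\pm$.

If $y^+\le q^+$, then by Lemma 3, $b^+\ge a(\cdot,z)$ and
$$\langle b^+\rangle_S\le y^++3\delta\le g_S(z)+9\delta.$$
If $y^+>q^+$, the ceiling is used. Then $a(\cdot,z)\le b^+\le a^+$ and
$$\langle b^+\rangle_S\le q^++\delta\le g_S(z)+7\delta.$$
The argument for $b^-$ is symmetric. Thus
$$b^-\le a(\cdot,z)\le b^+,\qquad\langle b^+-b^-\rangle_S\le18\delta.$$

At least half of the rows in $S$ have $b^+-b^-\le36\delta$, hence $\hat b^+-\hat b^-\le38\delta$, and are removed. So $|S|<\nu$ after at most $J$ rounds. For every removed row, $\hat b^-(x)-\delta\le a(x,z)\le\hat b^+(x)+\delta$, so its estimate misses by at most $39\delta$. □

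**Proof of Theorem 1**

Work on $\mathcal A$. At resolution $N_0$ no entry is wrong. Consider $N=N_j$ with $1\le j\le j^*$. By Lemma 4(i), a column that stays in $G$ to the end of Step 1 or Step 2 has fewer than $\nu$ entries without an estimate. By Lemmas 4 and 5, the total number of wrong entries is at most
$$4J\mu N^{d_x}+4J(1+\log n)\,\nu\,(N^{d_x}+N^{d_z})+\nu N^{d_z}.$$
Divide by $N^d$ and use $\nu\le\mu\le C\nu^{d_z/(d_z-1)}$ and (6). The fraction of wrong entries is at most
$$C\log^2n\left\{\frac\nu{N^{d_x}}+\Big(\frac\nu{N^{d_z-1}}\Big)^{d_z/(d_z-1)}\right\}\le C\pi_j,\qquad \pi_j=\frac{N_j^{2r+d_z}}{n_2}+\Big(\frac{N_j^{2r+d_x+1}}{n_2}\Big)^{d_z/(d_z-1)}.$$

Interpolation on a block has bounded norm and reproduces the Taylor polynomial of $a$. If $C_2$ is large enough, then $|\hat a_j-a|\le\Delta_j$ on every block without a wrong entry. The set $E_j=\{|\hat a_j-a|>\Delta_j\}$ thus has volume at most $C\pi_j$, and $E_0$ is empty.

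Let $u\notin E_0\cup\dots\cup E_j$. Then $|\hat a_i(u)-\hat a_{i-1}(u)|\le2\Delta_{i-1}$ for $1\le i\le j$, so $\check a_j(u)=\hat a_j(u)$ by induction. Later resolutions move the estimate by at most $2\sum_{i\ge j}\Delta_i\le4\Delta_j$, and truncation does not increase the error. Since $\pi_j$ grows geometrically,
$$V(\hat a,5\Delta_0)=0,\qquad V(\hat a,5\Delta_j)\le C\pi_j\quad(0\le j\le j^*).\tag{10}$$

If $t\ge N_0^{-r}$, the first part of (10) proves the claim. Otherwise $n_2t^{2+d/r}\le1$. Let $j$ be the largest integer with $N_j^{-r}\ge t$. If $j>j^*$, then $n_2t^{2+D/r}<1$, so $\Psi(n_2,t)=1$ and there is nothing to prove. If $j\le j^*$, then $5\Delta_j\le Ct$ and $\min(1,\pi_j)\le\Psi(n_2,t)$, so the claim follows from (10). □

**Proof of Theorem 2**

It suffices to consider $nt^{2+d/r}\le1$. In this proof let $N=\lceil t^{-1/r}\rceil\ge2$ and $\nu=\lfloor N^{2r+d}/n\rfloor\ge1$. Then $N^{-r}\ge2^{-r}t$, and
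$$\frac\nu{N^{d_x}}\ge\frac1{2nt^{2+d_z/r}},\qquad\frac\nu{N^{d_z-1}}\ge\frac1{2nt^{2+(d_x+1)/r}}.\tag{11}$$

I use Assouad's method. Suppose that all functions
$$a_\theta=c_0N^{-r}\Big(F+\sum_k\theta_k\phi_k\Big),\qquad\theta_k\in\{0,1\},$$
satisfy Assumption B, where the $\phi_k$ take values in $[0,1]$ and have disjoint supports, each of volume at most $C\nu N^{-d}$. Let $\Omega=\bigcup_k\{\phi_k=1\}$.

If $\theta$ and $\theta'$ differ only in position $k$, the Kullback–Leibler divergence between the two sample distributions is $K\le CnN^{-2r-d}\nu\le C$. Hence $\int\min(dP_\theta,dP_{\theta'})\ge e^{-K}/2\ge c$ (Tsybakov, 2009, Lemma 2.6). At a point where $\phi_k=1$, any estimate misses one of $a_\theta,a_{\theta'}$ by more than $c_0N^{-r}/3$.

Draw $\theta$ uniformly and integrate over $\Omega$. The fraction of $\Omega$ on which $a^*$ misses $a_\theta$ by more than $c_0N^{-r}/3$ has expectation at least $c$. As this fraction is at most one, it is at least $c/2$ with probability at least $c/2$. So for some $\theta$, with a smaller $c$,
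$$P_\theta\{V(a^*,ct)\ge c\operatorname{vol}\Omega\}\ge c.\tag{12}$$

It remains to construct one family for each term of (1). Let $\psi$ be an infinitely differentiable function with values in $[0,1]$ and support in $(0,1)$ that equals one on $[1/3,2/3]$. For an $x$-cell or $z$-cell $Q$, let $\psi_Q$ be the product over coordinates of $\psi$, rescaled to $Q$.

For the first family, fix a collection $\mathcal I$ of $\min(\nu,N^{d_x})$ of the $x$-cells. Take $F=0$ and, for each $z$-cell $Q$,
$$\phi_Q(x,z)=\psi_Q(z)\sum_{I\in\mathcal I}\psi_I(x).$$
Each $a_\theta$ is a nonnegative function of $x$ times a function of $z$, and so is weakly separable. Moreover $\operatorname{vol}\Omega\ge c\min(1,\nu N^{-d_x})$.

For the second family, let $\Phi$ be an infinitely differentiable nondecreasing function that vanishes on $[0,1/2]$ and has slope $\sup|\psi'|$ on $[1,\infty)$. Let $k^*=\min(\lfloor\nu^{1/(d_z-1)}\rfloor,N-1)$. With $|z|$ the Euclidean norm, take
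$$F(x,z)=\Phi(N|z|),\qquad\phi_{Ik}(x,z)=\psi_I(x)\,\psi(N|z|-k),$$
for all $x$-cells $I$ and $k=1,\dots,k^*$. For each $x$, $a_\theta$ is a nondecreasing function of $|z|$, so it is weakly separable. The support of $\phi_{Ik}$ has volume at most $Ck^{d_z-1}N^{-d}\le C\nu N^{-d}$, and
$$\operatorname{vol}\Omega\ge c(k^*/N)^{d_z}\ge c\min\big\{1,(\nu/N^{d_z-1})^{d_z/(d_z-1)}\big\}.$$

In both families $a_\theta(u)=c_0N^{-r}h(Nu)$, where $|h|\le CN$ on $[0,N]^d$ and the derivatives of $h$ of orders $1,\dots,\bar r$ are bounded by $C$. Since $r\ge1$, the bounds in Assumption B hold for small $c_0$. Apply (12) to the family with the larger $\Omega$ and use (11). □

**Proof of Theorem 3**

Let $t_1=n^{-r/(2r+D)}$ and $t_2=n^{-r/(2r+d)}$. Then $\Psi(n,t)=1$ for $t\le t_1$ and $\Psi(n,t)=0$ for $t>t_2$. On $[t_1,t_2]$, each of the two terms in (1) is at most one, so $\Psi$ is within a factor two of their sum. At $t_2$ that sum is $t_2^{d_x/r}+t_2^{d_z/r}$.

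A sum of powers of $t$ is convex in $\log t$ and attains its maximum over an interval at an endpoint. For finite $p$ it follows that
$$cn^{-p\gamma_p}\le\max_{t>0}\,t^p\,\Psi(n,t)\le Cn^{-p\gamma_p}.\tag{13}$$

Part (ii) follows from Theorem 2, (13) and the inequality $\|a^*-a\|_p\ge ct\,V(a^*,ct)^{1/p}$. For $p=\infty$, apply Theorem 2 with $t=t_2$.

For (i), define $t_1,t_2$ with $n_2$ in place of $n$. On the event of Theorem 1,
$$\|\hat a-a\|_p^p\le C\int_0^\infty t^{p-1}\Psi(n_2,t)\,dt\le Ct_1^p+Cn_2^{-p\gamma_p}\log(t_2/t_1)\le Cn_2^{-p\gamma_p}\log n,$$
and $\|\hat a-a\|_\infty\le Ct_2$. The complement of that event contributes at most $2L/n$ to the risk. Finally, $5\gamma_p+1/p\le4$ because $\gamma_p<1/2$. □

**Proof of Theorem 4**

There are $O(\log n)$ resolutions. At each, the sets $\mathcal R$ and $\mathcal C^*$ have $O(n)$ elements, so a pilot can be tabulated on $\mathcal R\times\mathcal C^*$ in $O(n^2)$ operations. Counting each column in Step 3 separately, there are $O(n\log n)$ rounds per resolution. Apart from (5), each takes $O(n^2)$ operations.

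Problem (5) is solved $O(\log^2n)$ times. It asks for the minimum, to within $\tau\ge1/n$, of a convex function of at most $2n^2$ variables. The feasible set is an explicit polytope that contains a ball of radius $c/n$ and lies in a ball of radius $Cn$. The objective is the spectral norm of a linear expression with coefficients at most $n^2$ in absolute value, and can be evaluated to any required precision in polynomial time. The ellipsoid method solves such a problem in time polynomial in the number of variables and in the logarithms of these bounds (Grötschel, Lovász and Schrijver, 1988, chapter 4).

Interpolating and combining the resolutions at a given point takes a further $O(\log n)$ operations. □
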